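# Transfer Learning with Nearly Bayes-Optimal Regularizers for Log-Concave Task Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple way to transfer knowledge between linear classification tasks is to build an $\ell_2$-style regularizer from the moments of the source weight vectors. This discards everything else about the task distribution. We show that little is lost if the weight vectors are drawn from a log-concave distribution, the source vectors are observed exactly, and the target inputs are independent of the weights. The input distribution and the number of features are arbitrary, and labels may carry symmetric log-concave noise. Our benchmark is the Bayes-optimal learner that knows the task distribution. If it reaches excess error $\varepsilon$ with $t$ examples, then the best classifier in the span of $t\,\mathrm{polylog}(1/\varepsilon)$ source vectors has expected excess error $O(\varepsilon)$. For noise-free labels, an SVM with a moment regularizer, $n$ source tasks and $n$ target examples has expected error $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$, where $\varepsilon\ge 1/n$ bounds the Bayes error averaged over the sample sizes up to $n$. For centered and uncorrelated weights, Bayesian averaging with a diagonal regularizer attains a corresponding guarantee in logarithmic loss from three source tasks. In general, linearly many source tasks are necessary, and without log-concavity exponentially many can be.

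**Keywords:** transfer learning, regularization, Bayesian learning curves, log-concave distributions.

## 1 Introduction

When features far outnumber examples, a linear classifier can only be learned with a good inductive bias, and previously solved tasks are an obvious place to look for one. Rückert and Kloft [19] proposed to compute moments of the source weight vectors and use them as the weights of an $\ell_2$ regularizer for the target task. They analyzed this in a model where all tasks are drawn i.i.d. from an unknown distribution. Their bounds grow with the number of features, and they asked whether special cases admit better bounds and whether other parametrizations would do better.

In this paper we take the second question in its strongest form. We compare moment-based regularizers with *all* learning algorithms, including those that are told the task distribution. We also ask how many source tasks are needed to stay competitive.

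Most of the theory of learning to learn uses a more restricted benchmark. One line of work competes with the best member of a given family of hypothesis spaces or representations [3,7,17]. Another assumes that the tasks share a low-dimensional subspace and studies how to find it [1,6,23]. Neither says whether some entirely different learner could extract much more from the task distribution. Methods that do compete with the Bayes-optimal learner estimate that distribution in total variation [22,26]. This is feasible for parametric families, but suffers from the curse of dimensionality for nonparametric ones.

We show that for log-concave task distributions such an estimate is unnecessary. This class contains all Gaussians, all uniform distributions on convex bodies, and every prior proportional to $e^{-\Omega(w)}$ for a convex regularizer $\Omega$. As in [19], the source tasks are taken to be solved exactly. We also assume that the target inputs are independent of the weight vectors, and that labels come from a linear threshold, possibly with symmetric log-concave noise. We need no assumption on margins, norms, sparsity, rank or the input distribution. Under these conditions our contributions are as follows.

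- **A shared subspace is a consequence of learnability.** In expectation, the span of $t\,\mathrm{polylog}(1/\varepsilon)$ source vectors matches the optimal excess error after $t$ examples, up to a constant factor and an additive $\varepsilon$ (Theorem 1). Without noise the factor is 2.
- **A regular SVM is nearly Bayes-optimal.** For noise-free labels, and with as many source tasks as target examples, it matches the averaged optimal learning curve. If that average and $1/n$ are at most $\varepsilon$, its expected error is $\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ (Theorem 2).
- **Three source tasks can be enough.** With known noise and logarithmic loss, Bayesian averaging under a moment regularizer has the corresponding guarantee. If the weights are centered and uncorrelated, the diagonal regularizer of [19] achieves it from three source tasks (Theorem 3, which assumes centered weights throughout).
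- **The number of tasks cannot be reduced much in general.** It must be linear in $t$ for Gaussian task distributions, and exponential in $t$ for unrestricted ones (Theorem 4).

No upper bound depends on the number of features. To our knowledge, these are the first guarantees in classification that compete with the Bayes-optimal learner, over a nonparametric class of task distributions, from a near-linear number of tasks.

Several ingredients come from earlier work. Old predictors serve as features in lifelong learning [2]. The link between Bayesian learning curves and entropy is due to Haussler et al. [12]. Gilad-Bachrach et al. [10] observed that the mean of a log-concave posterior predicts almost optimally. Splitting the data into a low-dimensional part and a large-margin part appears in [20]. The deep inputs are the solution of the slicing problem and eigenvalue bounds for stochastic localization, due to Guan [11] and Klartag and Lehec [14,15].

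## 2 Regularization with Source Moments

A distribution is *log-concave* if it has a log-concave density on some affine subspace. The target vector $w^\circ$ and the source vectors $w^1,w^2,\ldots$ are drawn i.i.d. from an unknown distribution $\mathcal T$ on $\mathbb R^m$. Except in Theorem 4(b), $\mathcal T$ is log-concave. The target inputs $x_1,x_2,\ldots$ are drawn i.i.d. from an arbitrary unknown distribution $P$, independently of all weight vectors. Their labels are
$$y_i=\operatorname{sign}(\langle w^\circ,x_i\rangle+\eta_i),\qquad \operatorname{sign}(0):=+1 .$$
In the *noise-free* case $\eta_i=0$, and we assume $\langle w^\circ,x_i\rangle\ne0$ almost surely. In the *noisy* case the $\eta_i$ are i.i.d., independent of everything else, and have a symmetric log-concave density. This covers the logistic and probit models. The learner sees $w^1,\ldots,w^p$ and $n$ labeled target examples.

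Let $V_k:=\operatorname{span}(w^1,\ldots,w^k)$. For a positive semidefinite matrix $S$, put $\|v\|_S^2:=v^\top S^{+}v$ on the range of $S$, and $\|v\|_S:=\infty$ elsewhere. We use two choices of $S$.

**Moment-based regularizers**
$$S_k:=\frac1k\sum_{i=1}^k w^iw^{i\top},\qquad S_{\rm diag}:=\operatorname{diag}(\hat\mu_1^2,\ldots,\hat\mu_m^2),\quad \hat\mu_j:=\frac1p\sum_{i=1}^p|w^i_j| . \tag{B}$$

The second is the regularizer of [19] with exponent one. Our main learner uses the first, with as few source tasks as the target sample permits.

**Transfer learning approach.** Let $\hat k\in\{1,\ldots,p\}$ be the smallest $k$ for which some $v\in V_k$ has $y_i\langle v,x_i\rangle>0$ for all $i\le n$. Output
$$\hat w:=\operatorname{argmin}\big\{\|v\|_{S_{\hat k}}:\ y_i\langle v,x_i\rangle\ge1\text{ for all }i\le n\big\}. \tag{T}$$
If there is no such $k$, output $\hat w=0$.

## 3 Theoretical Analysis

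**Performance measure.** For a classifier $f$, let $\operatorname{er}(f)$ be its error probability on the target task minus that of $w^\circ$. With $g(u):=\Pr[|\eta|\le u]$, this is
$$\operatorname{er}(f)=\mathbb E_{x\sim P}\Big[g(|\langle w^\circ,x\rangle|)\,\mathbf 1\{f(x)\ne\operatorname{sign}\langle w^\circ,x\rangle\}\Big]. \tag{1}$$
Without noise, $g\equiv1$ and $\operatorname{er}$ is the ordinary error. Let $e^*(t)$ be the smallest value of $\mathbb E\operatorname{er}$ attainable from $t$ target examples by a learner that knows $\mathcal T$, $P$ and the noise distribution. It may output any classifier, and source tasks are of no use to it. We also write
$$\bar e(n):=\frac1{n+1}\sum_{t=0}^n e^*(t).$$

Throughout, $C$ and $c$ are positive universal constants that may change from line to line. For $\varepsilon\in(0,1]$ we put $L:=1+\ln(1/\varepsilon)$. The Euclidean norm is $|\cdot|$, and $\Pi_D$ is the orthogonal projection onto $D$. A random vector is *isotropic* if it has mean zero and identity covariance.

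We use three known facts.

**Fact 1** (see [5,16]). Log-concavity is preserved by affine maps and by reweighting with a log-concave function. A real log-concave variable $z$ has a log-concave distribution function, and $\|z\|_{L_q}\le Cq\,\mathbb E|z|$ for $q\ge1$. If its standard deviation is $s>0$, then its density is at most $1/s$ and $\Pr[z\ge\mathbb Ez]\ge1/e$. Hence, for $u\ge0$,
$$\Pr[z\ge \mathbb Ez+us]\ge 1/e-u,\qquad \Pr[z\le \mathbb Ez-us]\ge 1/e-u. \tag{2}$$

**Fact 2** (slicing theorem [14]; see [5] for this form). There is a universal $C_0\ge1$ such that every isotropic log-concave density on $\mathbb R^k$ is at most $C_0^k$.

**Fact 3** (stochastic localization [8]; see [14, Sect. 2] and [15, Sects. 2 and 5]). Let $X$ be bounded, isotropic and log-concave in $\mathbb R^r$, and let $(B_u)$ be an independent Brownian motion. Let $(\mathcal F_u)$ be the filtration generated by $(uX+B_u)$, and put $Q_u:=\operatorname{Cov}(X\mid\mathcal F_u)$. Then
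$$\mathbb E[X\mid\mathcal F_s]=\int_0^sQ_u\,d\tilde B_u$$
for an $(\mathcal F_u)$-Brownian motion $\tilde B$. The conditional law of $X$ given $\mathcal F_u$, and each of its exponential tilts, has covariance at most $I/u$. Finally, for a universal $\alpha>0$,
$$\mathbb E\,\#\{\text{eigenvalues of }Q_u\text{ that are at least }3\}\le Cr\exp(-u^{-\alpha}). \tag{3}$$
The bound (3) is proved in [15, Sect. 5] by the method of [11].

### 3.1 Posterior Means and the Span of the Source Tasks

All our upper bounds rest on one statement: a few source vectors can imitate the posterior mean of the target.

Fix inputs $x_1,\ldots,x_N$, and let $Y$ be the labels of the first $t\le N$ of them. In this subsection everything is conditional on the inputs. Let $\Sigma:=\mathbb E\,w^\circ w^{\circ\top}$, and let $U$ be the span of the vectors $\Sigma^{1/2}x_i$. We change coordinates by
$$x_i\mapsto\Sigma^{1/2}x_i,\qquad w\mapsto\Pi_U\Sigma^{-1/2}w, \tag{4}$$
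with the inverse taken on the range of $\Sigma$. This preserves log-concavity, linear combinations, and the products $\langle w,x_i\rangle$ for $w$ in that range. We may therefore assume that the dimension is at most $N$ and that $\mathbb E\,w^\circ w^{\circ\top}=I$.

The posterior $\rho$ of $w^\circ$ given $Y$ is log-concave by Fact 1. Let $b$ be its mean and $A$ its covariance, and put
$$h:=\operatorname{KL}(\rho\,\|\,\mathcal T),\qquad s_i^2:=x_i^\top Ax_i .$$
Thus $\mathbb Eh$ is the mutual information between $w^\circ$ and $Y$. Let $\lambda_0:=(2\pi eC_0^2)^{-2}$, and let $D$ be spanned by the eigenvectors of $A$ with eigenvalues below $\lambda_0$. These are the directions that the labels have pinned down. By construction,
$$|\Pi_{D^\perp}x_i|\le s_i/\sqrt{\lambda_0}. \tag{5}$$

**Lemma 1.** *(a) We have $\dim D\le h+1$. If $\mathbb Ew^\circ=0$, the eigenvalues $\lambda_j$ of $A$ satisfy $\sum_{\lambda_j<\lambda_0}\ln(1/\lambda_j)\le4h$.*

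*(b) For every $\varepsilon\in(0,1]$ there is a number $\Lambda\le CL^C$ with $\mathbb E\big(|b|^2-2-\Lambda h\big)_+\le\varepsilon N$.*

The elementary tail bound in Fact 1 gives only $|b|^2\le C(1+h)^2$. That would leave our results vacuous once the information exceeds $\sqrt N$. Part (b) shows that the dependence is nearly linear for typical labels.

*Proof.* (a) Let $D'$ consist of the vectors in $D$ orthogonal to $\mathbb Ew^\circ$, so that $\dim D'\ge\dim D-1$. The marginal of $\mathcal T$ on $D'$ is isotropic. The marginal of $\rho$ on $D'$ has a covariance $A'$ whose eigenvalues $\lambda'_j$ are all below $\lambda_0$. Relative entropy decreases under projections, and Gaussians maximize entropy for a given covariance. Together with Fact 2, this gives
$$h\ \ge\ -\tfrac12\ln\det(2\pi eA')-\dim D'\ln C_0\ \ge\ \tfrac14\sum_j\ln(1/\lambda_j')\ \ge\ \dim D' .$$
If $\mathbb Ew^\circ=0$, then $D'=D$, which proves the second claim.

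(b) Write $w^\circ=\mathbb Ew^\circ+JX$, where $J$ is injective and $X$ is isotropic and log-concave of dimension $r\le N$. Our normalization gives $|\mathbb Ew^\circ|\le1$ and $\|J\|\le1$. Hence $|b|^2\le2+2|\mathbb E[X\mid Y]|^2$, and it suffices to prove
$$\mathbb E\big(|\mathbb E[X\mid Y]|^2-\Lambda h/2\big)_+\le\varepsilon N/2. \tag{6}$$
We may assume that $X$ is bounded. Indeed, condition $X$ on growing balls and make it isotropic again. Since $Y$ takes finitely many values, the left side of (6) converges by dominated convergence.

We split $X$ into a subgaussian vector and a small remainder, using the localization martingale as in [9]. Apply Fact 3 with $(B_u)$ independent of $(X,Y)$. Write $Q_u=Q_u^<+Q_u^\ge$ according to whether the eigenvalues are below 3 or not. For $s\in(0,1]$ we have $X=Z+Z'$, where
$$Z:=\big(X-\mathbb E[X\mid\mathcal F_s]\big)+\int_0^sQ^<_u\,d\tilde B_u,\qquad Z':=\int_0^sQ_u^\ge\,d\tilde B_u .$$

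Given $\mathcal F_s$, the first term of $Z$ is centered, and its log-Laplace transform has Hessian at most $I/s$. The second term is $\mathcal F_s$-measurable and has quadratic variation at most $9sI$. Therefore, for all $\theta$,
$$\mathbb Ee^{\langle\theta,Z\rangle}\le e^{(1/s+9s)|\theta|^2/2}\le e^{5|\theta|^2/s}.$$
The law of $(X,(B_u))$ given $Y$ has relative entropy $h$ with respect to its unconditional law. The Donsker–Varadhan inequality thus gives $\langle\theta,\mathbb E[Z\mid Y]\rangle\le h+5|\theta|^2/s$ for all $\theta$. Optimizing over $\theta$ yields $|\mathbb E[Z\mid Y]|^2\le20h/s$.

For the remainder, Itô's isometry, $Q_u\preceq I/u$ and (3) give
$$\mathbb E|Z'|^2\le Cr\int_0^su^{-2}e^{-u^{-\alpha}}du\le CN\exp(-s^{-\alpha}/2).$$
For $s=cL^{-1/\alpha}$ with $c$ small enough, this is at most $\varepsilon N/4$. Since
$$|\mathbb E[X\mid Y]|^2\le40h/s+2\,\mathbb E[|Z'|^2\mid Y],$$
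inequality (6) holds with $\Lambda=80/s$. ∎

**Lemma 2.** *Let $w^1,\ldots,w^k$ be i.i.d. and log-concave with second moment matrix $I$. Let $d\ge1$ and $\delta\in(0,1]$. Fix a subspace $D$ with $\dim D\le d$, a vector $b$ with $|b|^2\le d$, and vectors $f_1,\ldots,f_N\in D^\perp$ of length at most one. Suppose that $k\ge C_\delta\,d\ln(2+N/d)$, where $C_\delta$ depends only on $\delta$. Then, with probability at least $1/2$, there is a vector $v=\sum_ja_jw^j$ with*
$$|a|^2\le C|b|^2/k,\qquad v-b\perp D,\qquad \max_i|\langle v-b,f_i\rangle|\le\delta .$$

The proof uses standard empirical process methods and is given in the Appendix.

Call a vector $v$ *faithful* if
$$|\langle v-b,x_i\rangle|\le s_i/80\qquad\text{for all }i\le N .$$
On every input, a faithful vector agrees with the posterior mean up to a small fraction of the posterior uncertainty.

**Proposition 1.** *For every $\varepsilon\in(0,1]$ there are an integer $K\ge1$ and a number $R\ge0$, both functions of $Y$, such that*
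$$|b|^2\le K\le CL^C(1+h+R),\qquad \mathbb ER\le\varepsilon N,$$
*and the following holds. Fix $Y$ and any vector $\zeta$. With probability at least $1/2$, a block of $K$ source vectors has a faithful combination $v=\sum_ja_jw^j$ with $|a|^2\le C|b|^2/K$ and $v-b\perp\zeta$.*

*Proof.* Apply Lemma 1(b) with $\varepsilon/2$, and set
$$R:=(|b|^2-2-\Lambda h)_++\varepsilon N/2,\qquad d:=h+2+|b|^2+\varepsilon N/2 .$$
Then $d\le4+(\Lambda+1)h+R$ and $\ln(2+N/d)\le2L$.

Now use Lemma 2 with the subspace $\tilde D:=D+\operatorname{span}(\zeta)$, with $\delta=\sqrt{\lambda_0}/80$, and with $k=K:=\lceil CLd\rceil$. For $f_i$ take the unit vector in the direction of $\Pi_{\tilde D^\perp}x_i$, or zero if this projection vanishes. By (5), the resulting $v$ satisfies $|\langle v-b,x_i\rangle|\le\delta|\Pi_{\tilde D^\perp}x_i|\le s_i/80$. ∎

### 3.2 Approximation Error

**Theorem 1.** *Let $\mathcal T$ be log-concave, $t\ge1$ and $\varepsilon\in(0,1]$. If $p\ge CL^Ct$, then*
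$$\mathbb E\inf_{v\in V_p}\operatorname{er}(v)\ \le\ \kappa\,e^*(t)+\varepsilon,$$
*where $\kappa=2$ in the noise-free case and $\kappa=28$ in the noisy case.*

*Proof.* Draw $N:=t+\lceil p/\varepsilon^2\rceil$ inputs and reveal the first $t$ labels. The remaining inputs serve as a test sample.

We first show that $V_p$ is likely to contain a faithful vector. Apply Proposition 1 with $\varepsilon t/N$ in place of $\varepsilon$. The corresponding logarithm is $L_1\le C(L+\ln(p/t))$. By Markov's inequality, $\Pr[R>t]\le\varepsilon$.

Likelihoods are at most one, so $h\le\ln(1/\Pr[Y])$. As $Y$ has at most $2^t$ values, $\Pr[h>t+L]\le\varepsilon$. Outside these two events, $K\le CL_1^Ct$. If $p/t\ge CL^C$ with large enough constants, the source vectors then contain $\lceil2L\rceil$ disjoint blocks of size $K$. All of them fail with probability at most $2^{-2L}\le\varepsilon$.

So with probability at least $1-3\varepsilon$ there is a faithful $v\in V_p$. Choose it as a function of the inputs, $Y$ and the source vectors, and put $v=0$ if there is none. Given these data, the posterior of $w^\circ$ is still $\rho$.

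Next we compare a faithful $v$ with the Bayes rule at a test input $x_i$. Put $z:=\langle w^\circ,x_i\rangle$ and $s:=s_i$. By (1), the posterior costs of predicting $+1$ and $-1$ are
$$c_+=\mathbb E_\rho\big[g(|z|)\mathbf 1\{z<0\}\big],\qquad c_-=\mathbb E_\rho\big[g(|z|)\mathbf 1\{z\ge0\}\big],$$
and $\mathbb E\min(c_+,c_-)=e^*(t)$. If $s=0$, then $\langle v,x_i\rangle=z$ and $v$ has cost zero. Otherwise suppose that $\langle v,x_i\rangle\ge0$; the other case is symmetric. Then $\mathbb E_\rho z\ge-s/40$.

Without noise, (2) gives $c_-\ge1/e-1/40>1/3$, and so $c_+\le2c_-$. With noise, (2) at $u=1/10$ gives $c_-\ge\frac14g(3s/40)$. The function $g$ is then concave with $g(0)=0$, so
$$c_+\le g\big(\mathbb E_\rho\max(-z,0)\big)\le g(s/2+s/40)\le7g(3s/40)\le28c_- .$$
In both cases, $v$ has cost at most $\kappa\min(c_+,c_-)$.

Let $\widehat{\operatorname{er}}$ be the empirical version of (1) on the test sample. We have shown that $\mathbb E\,\widehat{\operatorname{er}}(v)\le\kappa e^*(t)+3\varepsilon$. The test inputs are independent of all weight vectors, the classifiers in $V_p$ have VC dimension at most $p$, and $0\le g\le1$. The usual uniform convergence bound [25] therefore gives
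$$\mathbb E\sup_{v'\in V_p}|\operatorname{er}(v')-\widehat{\operatorname{er}}(v')|\le C\sqrt{p/(N-t)}\le C\varepsilon .$$
The claim follows after dividing $\varepsilon$ by a constant. ∎

### 3.3 Prediction Error of the SVM

Adding a worst-case estimation error for $V_p$ to Theorem 1 would be wasteful, because many target tasks need far fewer than $p$ source vectors. The approach (T) adapts to this.

**Theorem 2.** *Let $\mathcal T$ be log-concave, let the labels be noise-free, and let $\max(\bar e(n),1/n)\le\varepsilon\le1$. For every $p\ge1$, the output of* (T) *satisfies*
$$\mathbb E\operatorname{er}(\hat w)\ \le\ C\Big(1+\frac np\Big)\,\varepsilon L^C .$$

*Proof.* Draw $N:=n+1$ labeled examples. Let $k^*\ge1$ be the smallest $k$, along the infinite sequence of source vectors, for which $V_k$ contains a strict separator of all $N$ examples.

We use Proposition 1 with $t=N$. A faithful $v$ is a strict separator. Indeed, $y_i\langle w^\circ,x_i\rangle>0$ holds $\rho$-almost surely, while $y_i\langle w^\circ,x_i\rangle\le y_i\langle v,x_i\rangle$ has positive probability, by (2) or because $s_i=0$. Given the examples, successive blocks of $K$ source vectors succeed independently with probability at least $1/2$. Hence $\mathbb Ek^*\le2\,\mathbb EK$.

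Since the labels are determined by $w^\circ$, the quantity $\mathbb Eh$ is the entropy of $Y$ given the inputs. Let $\pi_t$ be the conditional error probability of the Bayes rule on example $t+1$, so that $\mathbb E\pi_t=e^*(t)$. With $H_2$ the binary entropy, the chain rule and Jensen's inequality give
$$\mathbb Eh=\sum_{t=0}^{n}\mathbb EH_2(\pi_t)\le NH_2(\bar e(n))\le N\varepsilon L .$$
Together with $\varepsilon N\ge1$, this proves
$$\mathbb Ek^*\le C\varepsilon NL^C. \tag{7}$$

We finish with a leave-one-out argument [24]. Suppose that $k^*\le p$, and write $v=\sum_{j\le k^*}a_jw^j$. On all $N$ examples, (T) minimizes $|a|^2$ under $N$ linear constraints in $\mathbb R^{k^*}$. By the optimality conditions and Carathéodory's theorem, at most $k^*$ of these constraints determine the minimizer. If $k^*>1$, the theorems of Gordan and Carathéodory also provide at most $k^*$ examples that $V_{k^*-1}$ cannot strictly separate.

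Deleting any example outside these two sets changes neither $\hat k$ nor $\hat w$, so that example is still classified correctly. There are thus at most $2k^*$ leave-one-out mistakes. By exchangeability,
$$\mathbb E\operatorname{er}(\hat w)\le\frac{2\,\mathbb Ek^*}{N}+\Pr[k^*>p]\le\Big(\frac2N+\frac1p\Big)\mathbb Ek^*,$$
and (7) completes the proof. ∎

### 3.4 Noisy Labels and Diagonal Regularizers

For noisy labels we use the regularizer as a Gaussian prior and measure logarithmic loss. We now assume that the noise distribution is known; it may be zero. Let $\Pr[Y\mid v]$ be the probability of the $n$ labels under the weight vector $v$, given the inputs. Define
$$\hat P_S(Y):=2^{-n-1}+\sum_{j\ge1}2^{-j-1}\,\mathbb E_{v\sim\mathcal N(0,2^{-j}S)}\Pr[Y\mid v].$$
This Bayesian mixture predicts the labels one after another by conditioning. Its regret per example is
$$\operatorname{reg}(S):=\frac1n\,\mathbb E\ln\frac{\Pr[Y\mid w^\circ]}{\hat P_S(Y)} .$$
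The smallest regret of any predictor is $r^*(n):=\frac1nI(w^\circ;Y\mid x_1,\ldots,x_n)$, which is attained by using $\mathcal T$ itself as the prior.

**Theorem 3.** *Let $\mathcal T$ be log-concave with mean zero, and let $\max(r^*(n),1/n)\le\varepsilon\le1$.*

*(a) For every $p\ge1$, we have $\operatorname{reg}(S_p)\le C(1+n/p)\,\varepsilon L^C$.*

*(b) If the coordinates of $w^\circ$ are uncorrelated and $p\ge3$, then $\operatorname{reg}(S_{\rm diag})\le C\varepsilon L^C$.*

*Proof.* Use the notation of Section 3.1 with $t=N=n$. Then $\mathbb Eh\le\varepsilon n$, and so
$$\mathbb E|b|^2\le\mathbb EK\le C\varepsilon nL^C. \tag{8}$$
Put $q:=L+1$, and let $\tau$ be the largest number $2^{-j}$ below $c/q^3$, for a small constant $c$.

After the map (4), a draw from $\mathcal N(0,\tau S)$ has the form $G\gamma$ with $\gamma$ standard Gaussian. In case (a), $G=\sqrt{\tau/p}\,[w^1,\ldots,w^p]$. In case (b), $G=\sqrt\tau\,\Pi_U\operatorname{diag}(\hat\mu_j/\sigma_j)$, where $\sigma_j^2=\Sigma_{jj}$ and features with $\sigma_j=0$ are dropped. In both cases, Fact 1 and Minkowski's inequality give, for every fixed $f\in U$,
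$$\mathbb E\,GG^\top\preceq\tau I,\qquad \big\|\,|G^\top f|\,\big\|_{L_q}\le Cq\sqrt\tau\,|f| . \tag{9}$$
As is usual for Gaussian priors (cf. [13]), we bound the regret by the cost of a shift plus a small-ball term.

*The shift.* Write $\ell(v):=-\ln\Pr[Y\mid v]=\sum_i\ell_i(\langle v,x_i\rangle)$, with convex functions $\ell_i\ge0$. Put $\bar z_i:=\langle b,x_i\rangle$ and $\zeta:=\sum_i\ell_i'(\bar z_i)x_i$. Without noise, $\ell_i$ vanishes near $\bar z_i$ and $\zeta=0$. The function
$$\Delta_i(u):=\ell_i(\bar z_i+u)-\ell_i(\bar z_i)-\ell_i'(\bar z_i)u$$
is convex, nonnegative and zero at zero. For $0\le u\le s_i/40$, convexity and (2) give
$$\Delta_i(u)\le\tfrac14\Delta_i(s_i/10)\le\mathbb E_\rho\Delta_i(\langle w^\circ-b,x_i\rangle),$$
and the same final bound holds for $-s_i/40\le u\le0$. Summing over $i$, we find
$$\ell(v)\le\mathbb E_\rho\ell+\langle\zeta,v-b\rangle\qquad\text{whenever }|\langle v-b,x_i\rangle|\le s_i/40\text{ for all }i .$$

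Suppose that $G\gamma_0$ is faithful and $G\gamma_0-b\perp\zeta$. Let $\Omega:=\{\gamma:|\langle G\gamma,x_i\rangle|\le s_i/80\text{ for all }i\}$. Shifting $\gamma$ by $\gamma_0$ and using the symmetry of $\Omega$, we obtain
$$\mathbb E_\gamma e^{-\ell(G\gamma)}\ge e^{-\mathbb E_\rho\ell-|\gamma_0|^2/2}\,\mathbb E_\gamma\big[\mathbf 1_\Omega\, e^{-\langle\gamma_0+G^\top\zeta,\gamma\rangle}\big]\ge e^{-\mathbb E_\rho\ell-|\gamma_0|^2/2}\Pr\nolimits_\gamma[\Omega].$$
Consequently,
$$-\ln\hat P_S(Y)-\mathbb E_\rho\ell\ \le\ \ln\frac2\tau+\frac{|\gamma_0|^2}2+\ln\frac1{\Pr_\gamma[\Omega]} . \tag{10}$$
The expectation of the left side is $n\operatorname{reg}(S)$.

*The small-ball term.* Since $\mathcal T$ is now isotropic, $A$ is invertible. Hence $s_i>0$ unless $x_i=0$, and such inputs can be ignored. Let $M:=A^{-1}\Pi_D$, and reweight the law of $\gamma$ by $\exp(-\gamma^\top G^\top MG\gamma/(2\tau))\le1$. The result is the centered Gaussian with covariance $\Gamma:=(I+G^\top MG/\tau)^{-1}$. Therefore
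$$\Pr\nolimits_\gamma[\Omega]\ge(\det\Gamma)^{1/2}\Pr\nolimits_{\mathcal N(0,\Gamma)}[\Omega].$$
Take expectations over the source vectors. Concavity of $\ln\det$, (9) and Lemma 1(a) give
$$\mathbb E\ln\det\Gamma^{-1}=\mathbb E\ln\det\big(I+M^{1/2}GG^\top M^{1/2}/\tau\big)\le\ln\det(I+M)\le8h .$$

Let $\nu_i$ be the standard deviation of $\langle G\gamma,x_i\rangle/s_i$ under $\mathcal N(0,\Gamma)$. We have $M^{1/2}G\Gamma G^\top M^{1/2}\preceq\tau I$ and $\Gamma\preceq I$. Splitting $x_i$ along $D$ and $D^\perp$ thus yields
$$\nu_i\le\sqrt\tau+|G^\top\Pi_{D^\perp}x_i|/s_i .$$
By (5) and (9), $\|\nu_i\|_{L_q}\le Cq\sqrt\tau$.

Put $\varphi(\nu):=-\ln\Pr[|\mathcal N(0,\nu^2)|\le1/80]$. Then $\varphi(\nu)\le(C\sqrt q\,\nu)^q$. For $\nu\le1/160$ this follows from Markov's inequality for the $q$th moment, and for larger $\nu$ from $\varphi(\nu)\le\ln(C\nu)$. Our choice of $\tau$ now gives $\mathbb E\varphi(\nu_i)\le e^{-q}\le\varepsilon$. By Šidák's inequality [21], a centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence, given the examples,
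$$\mathbb E\ln\frac1{\Pr_\gamma[\Omega]}\le4h+\varepsilon n . \tag{11}$$

*The choice of $\gamma_0$ in case (b).* Take $\gamma_0:=\tau^{-1/2}\operatorname{diag}(\sigma_j/\hat\mu_j)\,b$, so that $G\gamma_0=b$. By Fact 1, $w^i_j/\sigma_j$ has density at most one. For $p=3$ this gives $\Pr[\hat\mu_j/\sigma_j\le u]\le(6u)^3$, and so $\mathbb E(\sigma_j/\hat\mu_j)^2\le C$. For $p>3$, the same bound follows by averaging over triples and using Jensen's inequality. Hence $\mathbb E|\gamma_0|^2\le C\,\mathbb E|b|^2/\tau$. Now (8), (10) and (11) prove (b).

*The choice of $\gamma_0$ in case (a).* Given the examples, divide the source vectors into $\lfloor p/K\rfloor$ blocks of size $K$, and apply Proposition 1 to each. Declare failure if $p<K$ or if fewer than a quarter of the blocks succeed. By Chebyshev's inequality, failure has probability at most $8K/p$.

If there is no failure, average the vectors $v$ of the successful blocks. The average is faithful, differs from $b$ by a vector orthogonal to $\zeta$, and has coefficients $|a|^2\le C|b|^2/p$. So (10) holds with $\gamma_0=\sqrt{p/\tau}\,a$, where $|\gamma_0|^2\le C|b|^2/\tau$.

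On failure, the left side of (10) is at most $(n+1)\ln2$, by the first term of $\hat P_S$. This contributes at most $C(n/p)\,\mathbb EK$ to its expectation. Together with (8) and (11), this proves (a). ∎

### 3.5 Lower Bounds

**Theorem 4.** *Let $p,n\ge1$ and $m=2n$. Let $P$ be uniform on the standard basis of $\mathbb R^m$, and let the labels be noise-free. Every learner that sees $p$ source vectors and $n$ target examples has $\mathbb E\operatorname{er}\ge1/8$*

*(a) for some Gaussian $\mathcal T$ with $e^*(t)\le2p/(t+1)$ for all $t$, and*

*(b) for some finitely supported $\mathcal T$ with $e^*(t)\le(1+\ln(2p))/t$ for all $t\ge1$.*

*Proof.* In both parts we draw $\mathcal T$ at random and bound the average error. With probability at least $1/2$, the test coordinate $j$ does not occur in the training sample.

(a) Let $G$ be an $m\times2p$ matrix of independent standard Gaussians, and let $\mathcal T=\mathcal N(0,GG^\top)$. An SVM on the range of $G$ has expected error at most $2p/(t+1)$, by the leave-one-out bound.

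Write $w^i=G\gamma^i$ and $w^\circ=G\gamma^\circ$. Reveal to the learner all these vectors $\gamma$, the source vectors, and all rows of $G$ except the $j$th row $G_j$. If $j$ is unseen, this determines all of its data. Split $\gamma^\circ=\gamma_\parallel+\gamma_\perp$ along the span of $\gamma^1,\ldots,\gamma^p$. The test label is the sign of $\langle G_j,\gamma_\parallel\rangle+\langle G_j,\gamma_\perp\rangle$.

The first summand is known and the second is conditionally symmetric, so the best guess is the sign of the first. Both subspaces have dimension $p$, so the two summands are exchangeable. The guess is therefore wrong with probability $1/4$.

(b) Let $\mathcal T$ be uniform on a list of $2p$ independent uniform vectors in $\{-1,1\}^m$. After $t$ examples, the probability that some consistent list entry has error above $u$ is at most $2pe^{-ut}$. Integrating gives the bound on $e^*(t)$.

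With probability at least $1/2$, the target's position in the list was not drawn by any source task. If in addition $j$ is unseen, the test label is a fair coin independent of the data. ∎

### 3.6 Discussion

Theorem 1 has a converse. Let $\operatorname{app}(k)$ be the smallest value of $\mathbb E\inf_{v\in V}\operatorname{er}(v)$ over subspaces $V$ of dimension at most $k$.

**Corollary 1.** *For log-concave $\mathcal T$, all $k,t\ge1$ and $\varepsilon\in(0,1]$,*
$$\operatorname{app}(\lceil CL^Ct\rceil)\le\kappa\,e^*(t)+\varepsilon\qquad\text{and}\qquad e^*(t)\le\operatorname{app}(k)+C\sqrt{k/t}.$$

*Proof.* The best subspace is at least as good as the random one in Theorem 1. For the second bound, minimize the empirical error over the best $k$-dimensional subspace. ∎

So a log-concave family of tasks can be learned from few examples if and only if it is close, in prediction error, to a low-dimensional subspace.

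In Theorem 2, suppose that the optimal curve obeys a power law $e^*(t)\le(d/(t+1))^\beta$, with $d\ge1$ and $0<\beta\le1$. For $p\ge n\ge 2d$, the SVM then has expected error $(d/n)^\beta\,\mathrm{polylog}(n/d)$ without knowing $d$ or $\beta$.

Theorem 4(a) holds for arbitrarily large $n$. It therefore shows that $p=\Omega(t)$ is needed in Theorem 1, already for a small constant $\varepsilon$. It also shows that the factor $n/p$ in Theorem 2 is necessary up to logarithms, since that example has $\bar e(n)\le C(p/n)\ln(en/p)$ for $n\ge p$. By Theorem 4(b), competing with $e^*(t)$ over all task distributions takes $e^{\Omega(t)}$ source tasks.

## 4 Algorithmic Details

Like the method of [19], the approach (T) is a preprocessing step followed by a regular SVM. For $v\in V_k$ we have
$$\|v\|^2_{S_k}=k\min\Big\{|a|^2:\ v=\sum_{j\le k}a_jw^j\Big\}.$$
So (T) is a hard-margin SVM without offset, whose features are the scores of the first $\hat k$ source classifiers.

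**Algorithm 1.** *Transfer learning based on* (B) *and* (T)

```
1: input source vectors w^1, ..., w^p and target examples (x_i, y_i), i = 1, ..., n
2: compute the scores z_ij := <w^j, x_i>
3: by binary search, find the least k for which the examples
   ((z_i1, ..., z_ik), y_i) are strictly separable; if there is none, output 0
4: train a hard-margin SVM on these k features, with weight vector a
5: output a_1 w^1 + ... + a_k w^k
```

This takes $O(\log p)$ linear programs and one quadratic program, and there is no parameter to tune. Theorems 1 and 2 depend on the source vectors only through the spans $V_k$. They remain true if each source vector is known only up to sign and scale.

## 5 Discussion and Conclusion

For log-concave task distributions, the moments of the source tasks carry nearly everything that can be transferred. In the settings and for the performance measures above, no richer regularizer and no other algorithm gains more than polylogarithmic factors, apart from terms of order $1/n$. The number of source tasks is governed by the difficulty of a single task, not by the number of features or the complexity of the task distribution.

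The results have limits. They use exact source vectors, a correctly specified label model, and inputs that are independent of the weights. Theorem 2 refers to the averaged learning curve, which is much larger than $e^*(n)$ if the latter decays faster than $1/n$. Theorem 3 concerns Bayesian averaging rather than regularized risk minimization. We have not tried to optimize the exponents of $L$. It remains open whether an efficient learner can achieve a constant factor, and whether the guarantees survive when the source vectors are themselves estimated from small samples.

## A Proof of Lemma 2

We reduce the claim by duality to a lower bound on an empirical process, in the spirit of the small-ball method [18]. The case $b=0$ is trivial, so assume $b\ne0$.

By Fact 1 there is a universal $c_1>0$ with $\mathbb E|\langle\theta,w^1\rangle|\ge c_1$ for all unit vectors $\theta$. Put
$$W:=[w^1,\ldots,w^k],\qquad \varrho:=\frac{2|b|}{c_1\sqrt k},\qquad \mathcal P:=\{z\in D^\perp:\ \max_i|\langle z,f_i\rangle|\le\delta\}.$$
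As $\mathcal P$ is symmetric, it suffices to show that $b$ lies in the closed convex set $\{Wa:|a|\le\varrho\}+\mathcal P$.

If it does not, there is a unit vector $\theta$ with
$$|b|\ge\langle\theta,b\rangle>\varrho\,|W^\top\theta|+\sup_{z\in\mathcal P}\langle\theta,z\rangle .$$
By linear programming duality, the supremum equals $\delta\min\{\|\lambda\|_1:\Pi_{D^\perp}\theta=\sum_i\lambda_if_i\}$. Both terms on the right are nonnegative, so each is less than $|b|$. With $l:=\lceil d/\delta^2\rceil$, the vector $\theta$ therefore belongs to
$$\Theta:=\big\{\theta:\ |\theta|=1,\ \Pi_{D^\perp}\theta\in\sqrt l\,\operatorname{conv}\{\pm f_1,\ldots,\pm f_N\}\big\},$$
and it satisfies $\frac1k\sum_j|\langle\theta,w^j\rangle|\le|W^\top\theta|/\sqrt k<c_1/2$. Failure thus implies
$$\Xi:=\sup_{\theta\in\Theta}\Big|\frac1k\sum_{j}|\langle\theta,w^j\rangle|-\mathbb E|\langle\theta,w^1\rangle|\Big|>\frac{c_1}2 .$$

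By Markov's inequality, it remains to prove $\mathbb E\,\Xi\le c_1/4$. Let $\xi:=k^{-1/2}\sum_j\sigma_jw^j$, with independent random signs $\sigma_j$. Symmetrization and contraction [25] give
$$\mathbb E\,\Xi\le\frac4{\sqrt k}\,\mathbb E\sup_{\theta\in\Theta}|\langle\theta,\xi\rangle| .$$
The component of $\theta$ in $D$ contributes at most $\mathbb E|\Pi_D\xi|\le\sqrt d$ to the last expectation.

For the component $f:=\Pi_{D^\perp}\theta$ we use Maurey's sampling argument, in the localized form of [4]. There is a distribution on $\{\pm f_i\}$ with mean $f/\sqrt l$. Let $\tilde f$ be $l^{-1/2}$ times the sum of $l$ independent draws from it. Then $\mathbb E\tilde f=f$ and $\mathbb E|\tilde f|^2\le|f|^2+1\le2$.

Let $\mathcal U$ be the set of unit vectors in the directions of all nonzero sums of $l$ vectors from $\{\pm f_i\}$. This set does not depend on $\theta$, and averaging over $\tilde f$ gives
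$$|\langle f,\xi\rangle|\le\sqrt2\,\max_{u\in\mathcal U}|\langle u,\xi\rangle| .$$
Its size is at most $\binom{2N+l}{l}\le e^{\beta}$, where $\beta:=l\ln(e(1+2N/l))$.

By Fact 1, each $\langle u,\xi\rangle$ is a normalized sum of independent centered variables with bounded subexponential norm. Bernstein's inequality [25] gives
$$\mathbb E\max_{u\in\mathcal U}|\langle u,\xi\rangle|\le C\big(\sqrt\beta+\beta/\sqrt k\big).$$
Since $d\le\beta$, we obtain $\mathbb E\,\Xi\le C\sqrt{\beta/k}$ for $k\ge\beta$. Finally, $\beta\le C\delta^{-2}d\ln(2+N/d)$. So $\mathbb E\,\Xi\le c_1/4$ once $C_\delta$ is large enough. ∎
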